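# Chi-square goodness-of-fit tests for arbitrary families of continuous distributions, and the sharp cost of uniform calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that chi-square calibration of a goodness-of-fit test requires no regularity of the null model, and we determine its worst-case cost in power. Let $\mathcal P$ be any family of continuous distributions on the line, and let $\varepsilon_n\to0$ no faster than a power of $1/n$. We construct a randomized statistic whose law is within $\varepsilon_n$ of $\chi^2_2$, in total variation, under every member of $\mathcal P$. It detects every continuous alternative whose distance from $\mathcal P$, measured through a slowly growing number of trigonometric moments, exceeds
$$\Big\{\frac2\pi+o(1)\Big\}\sqrt{\frac{2\ln(1/\varepsilon_n)}{n}}.$$
At smooth regular parameter values with a nonsingular covariance matrix, it is asymptotically equivalent to the statistic of Desgagné and Ouimet. The constant $2/\pi$ is optimal. Near any smooth boundary point of a model, every test calibrated to within $\varepsilon_n$ is asymptotically powerless against alternatives that cross the boundary by a fixed fraction less than this distance. The threshold is made explicit for the Student's $t$ and Lomax families.

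## 1 Introduction

A test of fit for a family of distributions must be calibrated without knowing which member produced the data. The most convenient outcome is a statistic with the same tabulated null law under all members. Its $p$-value then has the same meaning at every value of the nuisance parameter, and it can be reported, plotted or combined with others as a uniform variable.

Tests based on trigonometric moments come close to this ideal. Langholz and Kronmal [15] proposed to average the first cosine and sine of the probability-integral-transformed data. Desgagné and Ouimet [7] standardized this pair by its asymptotic covariance matrix. They obtained a statistic $T_n$ with a $\chi_2^2$ limit and implemented it for eleven families. The attractions they emphasize include wide applicability, accurate chi-square calibration and omnibus power.

Their limit theorem is pointwise and concerns regular parameter values. Familiar families also have other kinds of points. Student's $t$ family ends at the normal law, the Lomax family ends at the exponential law, and the skew normal family has singular information at the normal law. Moreover, two moments cannot detect every alternative. It is therefore natural to ask how far the three attractions can hold together, uniformly over a whole family.

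Earlier work approaches this question from three sides. The first studies irregular models. Likelihood ratio statistics generally lose their chi-square limit at boundaries and singularities [5, 9, 11]. Suitable score statistics can retain it for hypotheses about the parameters of a smooth likelihood [10, 22]. At regular points, the iterated bootstrap improves the order of accuracy [2].

The second side gives up the reference law and only bounds the level from above. Maximized $p$-values [3] and universal inference [24] need no regularity, but their $p$-values can be far from uniform.

The third side asks for exactly similar tests [17, 19, 25, 27]. Nontrivial ones need not exist, and they can have poor power when they do [1]. For example, a test that is exactly similar for all negative values of a normal mean is constant, by completeness.

We study the intermediate requirement that the null law be correct to within a prescribed tolerance $\varepsilon_n$, where $n^{-A}\le\varepsilon_n\to0$ for some $A$. The results are as follows.

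1. For every family of continuous distributions, there is a randomized statistic $T_n^*$ whose null law is uniformly within $\varepsilon_n$ of $\chi_2^2$. It detects all continuous alternatives at trigonometric distance at least $\{2/\pi+o(1)\}\sqrt{2\ln(1/\varepsilon_n)/n}$ from the family. The $o(1)$ term does not depend on the family (Theorem 1).

2. At smooth regular points with a nonsingular covariance matrix, the same statistic satisfies $T_n^*=T_n+o_{\mathsf P}(1)$. Uniform calibration therefore costs no local power there (Theorem 2).

3. At every smooth boundary point, no test calibrated to within $\varepsilon_n$ can improve the constant $2/\pi$ (Theorem 3).

4. The Student's $t$ and Lomax families have such boundary points, and their thresholds are explicit (Proposition 1 and Corollary 1).

The constant is smaller than one would expect. The obvious way to add power without moving the null law by more than $\varepsilon_n$ is to add a test of level $\varepsilon_n$, as in the power enhancement principle [12]. For a normal observation, such a test needs a shift of $\sqrt{2\ln(1/\varepsilon_n)}$. Our construction divides the corresponding sample size by $\pi^2/4$. It replaces the Gaussian noise in the empirical moments by a *signed* noise density with bounded support, whose negative part is small enough to be absorbed by randomization. We are not aware of an earlier determination of this trade-off.

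Several ingredients are borrowed. The bounded noise is assembled from the window functions of Dolph [8] and van der Maas [23]. It is estimated with the Poisson product estimator; see [4]. Approximating a target and estimating the approximation without bias is standard in functional estimation [16, 26], and McCormack [19] designs tests through their power functions. The projection used at regular points is Neyman's [20]. The use of the maximum principle in the lower bound is in the spirit of [21].

Section 2 states the results for a general family, and Section 3 treats two specific families. Section 4 gives the power threshold at a boundary, and Section 5 concludes. The construction and all proofs are in the Supplementary material.

## 2 Chi-square tests for an arbitrary null family

Let $X_1,\dots,X_n$ be i.i.d. with a continuous cumulative distribution function (CDF) $Q$. Let $\mathcal P$ be any nonempty set of continuous CDFs. We test
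$$\mathcal H_0:Q\in\mathcal P\qquad\text{vs}\qquad\mathcal H_1:Q\notin\mathcal P .$$
Statistics and tests may use auxiliary randomization. Throughout, we fix $A\ge1$ and a sequence $(\varepsilon_n)_{n\ge2}$ such that
$$n^{-A}\le\varepsilon_n<1,\qquad \varepsilon_n\to0,\qquad\text{and we write}\quad a_n=\sqrt{2\ln(1/\varepsilon_n)} .$$

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $I_d$ is the identity matrix. Put
$$\tau(u)=[\cos2\pi u,\ \sin2\pi u]^\top,\qquad \psi_k(u)=\sqrt2\,[\tau(u)^\top,\tau(2u)^\top,\dots,\tau(ku)^\top]^\top .$$
The $2k$ components of $\psi_k$ are orthonormal on $[0,1]$ and have mean zero. Define the *trigonometric distance*
$$\Delta_k(Q,F)=\max\Big\{\Big|\int\psi_k(F)\,dQ\Big|,\ \frac{\|Q-F\|_\infty}{k}\Big\},\qquad \Delta_k(Q,\mathcal P)=\inf_{F\in\mathcal P}\Delta_k(Q,F).$$
By Parseval's identity, $\Delta_k^2(Q,F)$ tends to the chi-square divergence of $Q$ from $F$ as $k\to\infty$, whenever that divergence is finite.

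**Theorem 1.** *There are integers $k_n\to\infty$ with $k_n=O(a_n)$, and numbers $c_n\to1$, depending only on $A$ and $(\varepsilon_n)$, with the following property. For every family $\mathcal P$ of continuous CDFs and every $n\ge2$, there is a randomized statistic $T_n^*$ such that:*

*(i) For every $F\in\mathcal P$ and every Borel set $\mathcal B$,*
$$\big|\mathsf P_F(T_n^*\in\mathcal B)-\mathsf P(\chi_2^2\in\mathcal B)\big|\le\varepsilon_n .$$

*(ii) For every continuous CDF $Q$,*
$$\Delta_{k_n}(Q,\mathcal P)\ge c_n\,\frac2\pi\,\frac{a_n}{\sqrt n}\quad\Longrightarrow\quad \mathsf P_Q(T_n^*\ge2\ln k_n)\ge1-\frac3{k_n}.$$

**Remark 1.** The test rejects when $T_n^*$ exceeds the upper $\alpha$-quantile of $\chi_2^2$. By (i), its null rejection probability lies in $[\alpha-\varepsilon_n,\alpha+\varepsilon_n]$ for all $\alpha$. By (ii), it is consistent against every continuous $Q$ outside the closure of $\mathcal P$ in $\|\cdot\|_\infty$.

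**Remark 2.** The construction uses no parametrization, score or information matrix. It uses only the trigonometric moments of those members of $\mathcal P$ that are close to a pilot estimate. Part (ii) is asymptotic in nature: $k_n$ grows very slowly, and for small $n$ the statistic ignores the data.

We next describe $T_n^*$ where the family does have a smooth structure.

**Definition 1.** A member $F_0\in\mathcal P$ is a *smooth point* if it belongs to a family of CDFs $F_\theta$ with densities $f_\theta$, indexed by $\theta$ near $0\in\mathbb R^p$, that satisfies the following conditions.

- (C1) There are functions $g_\beta\in L^2(F_0)$, indexed by multi-indices, such that for every $J\ge1$,
$$\Big\|f_\theta-f_0\Big(1+\sum_{1\le|\beta|\le J}\theta^\beta g_\beta\Big)\Big\|_{L^1}=O(|\theta|^{J+1}).$$
The score vector $s$, formed by the $g_\beta$ of order one, has a nonsingular information matrix $I=\int ss^\top dF_0$.
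- (C2) For every $\delta>0$, all members of $\mathcal P$ sufficiently close to $F_0$ in $\|\cdot\|_\infty$ have the form $F_\theta$ with $|\theta|<\delta$.
- (C3) For small $\theta$, one of two cases holds. Either $F_\theta\in\mathcal P$ always, and $F_0$ is an *interior point*. Or $F_\theta\in\mathcal P$ exactly when $\theta_1\ge0$, and $F_0$ is a *boundary point*.

At a smooth point, define
$$G=\int\tau(F_0)s^\top dF_0,\qquad \Sigma=\tfrac12I_2-GI^{-1}G^\top,\qquad \tilde\tau=\tau(F_0)-GI^{-1}s .$$

**Theorem 2.** *Let $T_n^*$ be the statistic constructed for Theorem 1. If $F_0$ is a smooth interior or boundary point of $\mathcal P$ and $\Sigma$ is nonsingular, then under $F_0$, and hence under all contiguous alternatives,*
$$T_n^*=\Big|\Sigma^{-1/2}\frac1{\sqrt n}\sum_{i=1}^n\tilde\tau(X_i)\Big|^2+o_{\mathsf P}(1).$$

**Remark 3.** At an interior point, under the usual conditions for maximum likelihood, the right-hand side is also the expansion of $T_n$ [6, 7]. Thus $T_n^*-T_n\to0$ in probability, and the two tests have the same local power. At a boundary point, the expansion is that of $T_n$ for the extended family $\{F_\theta\}$.

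**Remark 4.** The assumption on $\Sigma$ is needed for $T_n$ as well. For the Cauchy location–scale family, the components of $\tau(F_0)$ are the two scores up to sign, so $\Sigma=0$. Theorem 1 still applies to this family. It also applies to families such as the Laplace, for which (C1) fails.

## 3 Smooth points of specific distributions

Total variation limits can be adjoined to $\mathcal P$ without changing the worst calibration error of any test, because $F\mapsto\mathsf E_F\phi$ is continuous in that metric. We therefore include the normal laws in Student's family and the exponential laws in the Lomax family.

Let $\xi$ be the reciprocal of the degrees of freedom or of the Lomax shape parameter. The two families are
$$f_\theta(x)\propto\Big\{1+\xi\Big(\frac{x-\mu}\sigma\Big)^2\Big\}_+^{-(1+1/\xi)/2},\qquad \theta=(\xi,\mu,\ln\sigma),\tag{1}$$
$$f_\theta(x)\propto(1+\xi x/\sigma)_+^{-(1+1/\xi)}\quad(x>0),\qquad \theta=(\xi,\ln\sigma),\tag{2}$$
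with $\xi\ge0$. The case $\xi=0$ is defined by continuity. For small $\xi<0$, the same formulas give symmetric beta laws and generalized Pareto laws with bounded support.

**Proposition 1.** *In both families, every member with $\xi>0$ is a smooth interior point, and every member with $\xi=0$ is a smooth boundary point. At $\theta=0$, the efficient score and information for $\xi$ are those of Table 1.*

| Family | Boundary law | Efficient score for $\xi$ | $1/[I^{-1}]_{11}$ |
|---|---|---|---|
| Student's $t$ | normal | $(x^4-6x^2+3)/4$ | $3/2$ |
| Lomax | exponential | $(x^2-4x+2)/2$ | $1$ |

Table 1: Efficient scores and information at the boundary.

## 4 Asymptotic power for alternatives near a boundary

Let $F_0$ be a smooth boundary point of $\mathcal P$. Consider the alternatives
$$\mathcal H_{1,n}:X_i\sim F_{\theta_n},\qquad \theta_{n,1}<0,\qquad |\theta_n|=O(a_n/\sqrt n).$$
The distance from $\theta_n$ to the half-space $\{\theta_1\ge0\}$, in the norm defined by $I$, is
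$$d_n=|\theta_{n,1}|\big/\sqrt{[I^{-1}]_{11}} .$$

**Theorem 3.** *In this setting, $\Delta_{k_n}(F_{\theta_n},\mathcal P)=d_n+o(a_n/\sqrt n)$, and the following statements hold.*

*(i) If $\liminf nd_n^2/\ln(1/\varepsilon_n)>8/\pi^2$, then $T_n^*\to\infty$ in probability under $\mathcal H_{1,n}$.*

*(ii) If $\limsup nd_n^2/\ln(1/\varepsilon_n)<8/\pi^2$, then there is $c>0$ such that the following holds for all large $n$. For every $\alpha\in(0,1)$ and every randomized test $\phi$,*
$$\sup_{F\in\mathcal P}|\mathsf E_F\phi-\alpha|\le\varepsilon_n\quad\Longrightarrow\quad|\mathsf E_{F_{\theta_n}}\phi-\alpha|\le\varepsilon_n^{\,c}.$$

*In particular, the constant $2/\pi$ in Theorem 1 cannot be reduced.*

Combining Theorem 3 with Table 1 gives the thresholds for the two families.

**Corollary 1.** *Consider the alternatives (1) or (2) with $\mu=0$, $\sigma=1$, $\xi=\xi_n<0$ and $n\xi_n^2/\ln(1/\varepsilon_n)\to L<\infty$. Put $L^*=16/(3\pi^2)$ for Student's family and $L^*=8/\pi^2$ for the Lomax family. If $L>L^*$, the power of the $T_n^*$ test tends to one. If $L<L^*$, every test whose null rejection probability stays within $\varepsilon_n$ of $\alpha$ has power tending to $\alpha$.*

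**Remark 5.** A uniform accuracy of $1/n$ thus forces a squared detection radius of $(8/\pi^2)(\ln n)/n$ across a smooth boundary. This cost comes from requiring accuracy on both sides of $\alpha$. Theorem 3 does not restrict tests that are allowed to be conservative.

## 5 Summary and outlook

Every family of continuous distributions admits a randomized omnibus statistic that is uniformly $\chi_2^2$ to any prescribed polynomial accuracy. At smooth regular points with nonsingular $\Sigma$, it keeps the local power of the trigonometric test. In the worst case, it requires a squared separation of $(8/\pi^2)\ln(1/\varepsilon_n)/n$. A single smooth boundary already forces this separation, so no singularity is more expensive, to first order, than an ordinary boundary.

The statistic is a theoretical benchmark, and a version tuned for moderate samples remains to be found. Two further problems are left open. One is the threshold at corners and cusps, where the constant may be smaller than $2/\pi$. The other is the best exponential rate of calibration that is compatible with power against a fixed alternative.

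# Supplementary material

We write $a=a_n$ and $\varepsilon=\varepsilon_n$. Thus $\varepsilon=e^{-a^2/2}$, $a\to\infty$ and $a^2\le2A\ln n$.

## S1 A band-limited window

**Lemma 1.** *For every $\eta>0$, there are $\lambda,\sigma>0$ and an even entire function $b$, real on $\mathbb R$ with $b(0)=1$, such that*
$$|b(t)|\le e^{-\lambda\min(t^2,1)}\ \ (t\in\mathbb R),\qquad 2\lambda\le-b''(0)\le2\lambda(1+\eta),\qquad \sigma\le(1+\eta)\frac{4\lambda}\pi .$$
*Moreover, for every $d$, the function $\omega\mapsto b(|\omega|)$ on $\mathbb R^d$ extends to an entire function on $\mathbb C^d$ bounded by $Ce^{\sigma|\operatorname{Im}\omega|}$.*

*Proof.* For $0<u\le1$, put $D(u,t)=u-\sqrt{(u^2-t^2)_+}$. The substitution $x=\cos\varphi$ gives
$$\int_0^{\pi/2}\sin\varphi\sqrt{(\sin^2\varphi-t^2)_+}\,d\varphi=\frac\pi4(1-t^2)_+ ,$$
and therefore
$$\frac4\pi\int_0^{\pi/2}\sin\varphi\;D(\sin\varphi,t)\,d\varphi=\min(t^2,1).$$

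On $0<t\le1$, the ratio $uD(u,t)/t^2$ lies in $[0,1]$. It extends continuously to $[u_0,1]\times[0,1]$ for every $u_0>0$. Its Riemann sums in $\varphi$ therefore converge uniformly in $t$. Also, $D(u,t)=D(u,1)$ for $|t|\ge1$. Given $\delta\in(0,1)$, we can thus choose $\ell$ so that $u_j=\sin\{j\pi/(2\ell)\}$ satisfies
$$\frac2\ell\sum_{j=1}^\ell u_jD(u_j,t)\ge(1-\delta)\min(t^2,1)\quad(t\in\mathbb R),\qquad \frac2\ell\sum_{j=1}^\ell u_j\le(1+\delta)\frac4\pi .$$

Choose $\Lambda$ so large that $\ln\cosh(\Lambda u_j^2)\ge(1-\delta)\Lambda u_j^2$ for all $j$. Set
$$b(t)=\prod_{j=1}^\ell\frac{\cos\big(\Lambda u_j\sqrt{t^2-u_j^2}\big)}{\cosh(\Lambda u_j^2)},\qquad \lambda=(1-\delta)^2\frac{\Lambda\ell}2,\qquad \sigma=\Lambda\sum_{j=1}^\ell u_j .$$
For real $t$, the $j$th numerator has modulus at most $\cosh[\Lambda u_j^2\{1-D(u_j,t)/u_j\}]$. The function $\ln\cosh$ is convex and vanishes at zero. Hence the logarithm of the modulus of the $j$th factor is at most
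$$-\frac{D(u_j,t)}{u_j}\ln\cosh(\Lambda u_j^2)\le-(1-\delta)\Lambda u_jD(u_j,t).$$
Summing over $j$ gives the bound on $|b|$, which implies $-b''(0)\ge2\lambda$. Direct differentiation gives
$$-b''(0)=\Lambda\sum_j\tanh(\Lambda u_j^2)\le\frac{2\lambda}{(1-\delta)^2}.$$
Also $\sigma\le(1+\delta)(1-\delta)^{-2}4\lambda/\pi$. It remains to take $\delta$ small.

For the last claim, each factor is an entire function of $t^2$, which we replace by $\omega^\top\omega$. For any complex vector $z$,
$$\big(\operatorname{Im}\sqrt{z^\top z}\big)^2=\tfrac12\big(|z^\top z|-\operatorname{Re}z^\top z\big)\le|\operatorname{Im}z|^2 .$$
Apply this to $z=(\omega,iu_j)$ and use $|\cos w|\le e^{|\operatorname{Im}w|}$. ∎

## S2 Signed noise with bounded support

Fix $d\ge1$ and $0<\eta\le1/10$, and put
$$\nu=(1-3\eta)n,\qquad r=\frac2\pi(1+\eta)^6a .$$
For a list of vectors $W_1,\dots,W_N\in\mathbb R^d$ of norm at most $\sqrt d$, write
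$$Z=\frac1{\sqrt\nu}\sum_{l=1}^NW_l,\qquad V=\frac1\nu\sum_{l=1}^NW_lW_l^\top .$$

**Lemma 2.** *There are a constant $v\in[(1+\eta)^4,(1+\eta)^5]$, a real function $K=K_n$ on $\mathbb R^d$, and a real integrable function $\widehat K$ computed from the list, both with integral one, such that the following hold as $n\to\infty$.*

*(a) $K$ eventually vanishes outside the ball of radius $r$. It converges in the Schwartz space to the $\mathcal N_d(0,vI_d)$ density.*

*(b) Suppose that the $W_l$ are i.i.d. and that $N$ is an independent Poisson variable with mean $\nu$. Put $h=\sqrt\nu\,\mathsf EW_1$. Then, uniformly in $y$ and in the law of $W_1$,*
$$\mathsf E\widehat K(y)=K(y-h)+O(\varepsilon^{1+\eta}),\qquad \mathsf E\widehat K(y)^2\le n^{O(1)} .$$

*(c) Uniformly over lists with $N\le n$ and $|V-I_d|\le\eta$, the $L^1$ distance between $\widehat K$ and the $\mathcal N_d(Z,vI_d-V)$ density tends to zero.*

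*Proof.* We use the fact that a bounded sequence in the Schwartz space which converges pointwise also converges in that space. This follows from the Arzelà–Ascoli theorem.

Take $b,\lambda,\sigma$ from Lemma 1. Let $\varrho$ be the characteristic function of a smooth radial probability density supported in the unit ball. Define
$$M=\Big\lceil\frac{(1+\eta)^4a^2}{2\lambda}\Big\rceil,\qquad \kappa(\omega)=b(|\omega|/a)^M\varrho(\omega/a),\qquad K(y)=\frac1{(2\pi)^d}\int\kappa(\omega)e^{-i\omega^\top y}d\omega .$$

(a) By the Paley–Wiener–Schwartz theorem [14, Theorem 7.3.1], an entire function bounded by $Ce^{R|\operatorname{Im}\omega|}$ is the Fourier transform of a distribution supported in the ball of radius $R$. For $\kappa$ and large $n$, we may take
$$R=\frac{M\sigma+1}a\le\frac2\pi(1+\eta)^5a+O(1/a)\le r .$$
Also $\kappa(0)=1$, and $\kappa(\omega)\to e^{-v|\omega|^2/2}$ with $v=(1+\eta)^4|b''(0)|/(2\lambda)$.

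By Cauchy's estimates, every derivative of $b(|\cdot|)$ is bounded on $\mathbb R^d$. Its gradient vanishes at zero. Hence the first derivatives of $b(|\omega|/a)$ are $O(|\omega|/a^2)$, and the higher ones are $O(a^{-2})$. Since $M=O(a^2)$, for all $\beta$ and $P$ we obtain
$$|\partial^\beta\kappa(\omega)|\le C_{\beta,P}\,\frac{(1+|\omega|)^{|\beta|}}{(1+|\omega|/a)^P}\exp\Big\{-\frac{(1+\eta)^4}2\min(|\omega|^2,a^2)\Big\}.\tag{3}$$
Thus $\kappa$ is bounded in the Schwartz space, and (a) follows.

(b) Let $\vartheta$ be smooth and radial with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius $1+\eta$. Define
$$\widehat K(y)=\frac1{(2\pi)^d}\int\kappa(\omega)\vartheta(\omega/a)\prod_{l=1}^N\Big(1+\frac{i\omega^\top W_l}{\sqrt\nu}\Big)e^{-i\omega^\top y}d\omega .$$
This is a real Schwartz function with integral one. By the Poisson generating function, the product has expectation exactly $e^{i\omega^\top h}$. By (3), the bias is therefore at most
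$$\int_{|\omega|\ge a}|\kappa(\omega)|\,d\omega=O\big(a^d\varepsilon^{(1+\eta)^4}\big)=O(\varepsilon^{1+\eta}).$$
The squared modulus of the product has expectation $\exp\{\mathsf E(\omega^\top W_1)^2\}$. For $|\omega|\le2a$, this is at most $e^{4da^2}\le n^{8dA}$, which gives the second bound.

(c) The Fourier transform of $\widehat K(Z+\cdot)$ is $\Xi(\omega)=\kappa(\omega)\vartheta(\omega/a)e^{\Psi(\omega)}$, where
$$\Psi(\omega)=\sum_{l=1}^N\{\ln(1+iw_l)-iw_l\},\qquad w_l=\omega^\top W_l/\sqrt\nu .$$
For the lists in question,
$$\operatorname{Re}\Psi(\omega)\le\frac{1+\eta}2|\omega|^2,\qquad \Psi(\omega)=\frac12\omega^\top V\omega+O\Big(\frac{|\omega|^3}{\sqrt n}\Big).$$
The first derivatives of $\Psi$ are $O(|\omega|)$, and the higher ones are $O(1)$. On the support of $\vartheta(\cdot/a)$, the exponential in (3) is at most $\exp\{-(1+\eta)^2|\omega|^2/2\}$. Consequently,
$$|\partial^\beta\Xi(\omega)|\le C_\beta(1+|\omega|)^{|\beta|}e^{-\eta|\omega|^2/2}.$$

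Note that $vI_d-V\ge3\eta I_d$. Along any sequence of such lists, the difference $\Xi(\omega)-\exp\{-\omega^\top(vI_d-V)\omega/2\}$ is thus bounded in the Schwartz space and tends to zero pointwise. Its inverse Fourier transform tends to zero in $L^1$. ∎

## S3 Construction of the statistic and proof of Theorem 1

Fix an integer $k\ge10$, and put
$$\eta=1/k,\quad d=2k,\quad \psi=\psi_k,\quad m=\lfloor\eta n\rfloor,\quad \rho=a\sqrt{k/n},\quad J=\lceil10A\rceil .$$
Take $\nu,r,v,K$ from Section S2. Split the sample into two blocks of size $m$ and a third block of size $n-2m$.

Until Step 8, $k$ is fixed and $n$ is large. All error terms are uniform in $\mathcal P$, in the continuous law of the data, and in the pilot estimate defined next.

**Step 1: The pilot estimate.** Enumerate the continuous piecewise linear CDFs with finitely many knots and with rational knots and values. Let $H$ be the first one within $1/m$ of the empirical CDF of the first block. It exists almost surely. Since $H$ takes countably many values, the choices made below as functions of $H$ are measurable.

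The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [18] gives $\mathsf P_Q(\|H-Q\|_\infty>t+1/m)\le2e^{-2mt^2}$ for $t>0$. Hence
$$\|H-Q\|_\infty=O_{\mathsf P}(m^{-1/2}),\qquad \mathsf P_Q(\|H-Q\|_\infty>\rho)\le2\varepsilon^2 .\tag{4}$$
Define
$$h(F)=\sqrt\nu\int\psi(H)\,dF,\qquad \mathcal P_H=\{F\in\mathcal P:\|F-H\|_\infty\le\rho\},$$
$$\mathcal M=\{h(F):F\in\mathcal P_H\},\qquad \mathcal D=\{y\in\mathbb R^d:\operatorname{dist}(y,\mathcal M)\le r\}.$$
We have $\int\psi(H)\,dH=0$ and $|\psi'|\le9k^{3/2}$. Integration by parts shows that any continuous CDF $F$ with $\|F-H\|_\infty\le\rho$ satisfies
$$|h(F)|\le9k^2a,\qquad \int\psi(H)\psi(H)^\top dF=I_d+O(k^2\rho).\tag{5}$$
In particular, $\mathcal D$ has volume $O(a^d)$.

**Step 2: Two directions along which the model hardly moves.** Suppose that $\mathcal M$ is nonempty. Call a $2\times d$ matrix $B$ with orthonormal rows *admissible* if there is a polynomial map $q:\mathbb R^d\to\mathbb R^2$ such that:

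- $q$ has degree at most $J^J$;
- all nonconstant coefficients of $q$ are at most $n^{-1/4}$ in absolute value;
- $|Bh-q(h)|\le\varepsilon^2$ for all $h\in\mathcal M$.

By (5), any such $q$ satisfies
$$|q(h)-q(0)|\le n^{-1/5}\qquad(h\in\mathcal M).\tag{6}$$
Let $E$ consist of the first two columns of $I_d$. If admissible matrices exist, choose one that maximizes $|BE|^2$ to within $1/n$, together with its $q$.

**Step 3: Cells.** Partition $[0,\infty)$ into consecutive intervals $\mathcal C_1,\dots,\mathcal C_k$, each of $\chi_2^2$-probability $1/k$. Then $\mathcal C_k=[2\ln k,\infty)$. For $j<k$, put
$$\varphi_j(y)=\begin{cases}\mathbf 1\{y\in\mathcal D,\ |By-q(0)|^2/v\in\mathcal C_j\},&\text{if a matrix $B$ was chosen},\\ k^{-1}\mathbf 1\{y\in\mathcal D\},&\text{otherwise}.\end{cases}$$
Set $\varphi_k=1-\sum_{j<k}\varphi_j$. We claim that
$$\int\varphi_j(y)K(y-h)\,dy=\frac1k+p_j(h)+O(\varepsilon^2)\qquad(h\in\mathcal M),\tag{7}$$
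where the $p_j$ are polynomials of degree at most $J^{J+1}$ that sum to zero. Their constant terms are $o(1)$, and their other coefficients are $O(n^{-1/4})$.

The key point is that $K(\cdot-h)$ vanishes outside $\mathcal D$ when $h\in\mathcal M$. If no matrix was chosen, (7) therefore holds with $p_j=0$. Otherwise, its left side equals $\Phi_j(Bh-q(0))$, where
$$\Phi_j(w)=\int\mathbf 1\{|Bx|^2/v\in\mathcal C_j\}\,K(x-B^\top w)\,dx .$$
These functions sum to one. By Lemma 2(a), their derivatives of each order are uniformly bounded, and $\Phi_j(0)\to1/k$.

Let $p_j$ be the Taylor polynomial of order $J$ of $\Phi_j-1/k$ at zero, composed with $q-q(0)$. Replacing $Bh$ by $q(h)$ costs $O(\varepsilon^2)$. By (6), the Taylor remainder is $O(n^{-J/5})=O(\varepsilon^2)$. This proves (7).

**Step 4: The statistic.** Take $J^{J+1}$ disjoint groups of size $\lfloor m/J^{J+1}\rfloor$ from the second block. Let $\hat h^{(l)}$ be $\sqrt\nu$ times the mean of $\psi(H(X_i))$ over group $l$. Form $\hat p_j$ by replacing each monomial $h_{i_1}\cdots h_{i_l}$ of $p_j$ with $\hat h^{(1)}_{i_1}\cdots\hat h^{(l)}_{i_l}$, where $i_1\le\dots\le i_l$. Given $H$, this estimator is unbiased for $p_j(h(Q))$, and it is bounded by $n^{O(1)}$.

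Draw an independent Poisson variable $N$ with mean $\nu$. Compute $Z$, $V$ and $\widehat K$ from $W_l=\psi(H(X_{2m+l}))$, $l\le N$. For the analysis, we extend the sample indefinitely; the statistic will not use the extra observations. Put
$$\pi_j=\int\varphi_j\widehat K-\hat p_j,\qquad \mathcal E=\Big\{N\le n-2m,\ \ |V-I_d|\le\eta,\ \ \max_l|\hat h^{(l)}|\le\ln n\Big\}.$$
The $\pi_j$ sum to one. On $\mathcal E$, we have $\hat p_j=o(1)$. Let $\gamma$ denote the $\mathcal N_d(Z,vI_d-V)$ density. Lemma 2(c) gives
$$\pi_j=\int\varphi_j\gamma+o(1)\qquad\text{uniformly on }\mathcal E.\tag{8}$$
For large $n$, the numbers
$$\pi_j^*=\frac1k+(1-\eta)\Big(\pi_j-\frac1k\Big)\mathbf 1_{\mathcal E}$$
are therefore nonnegative and sum to one. Draw an index $j^*$ with these probabilities. Then draw $T_n^*$ from the $\chi_2^2$ law conditioned on $\mathcal C_{j^*}$.

**Step 5: A coupling.** Condition on a value of $H$ with $\|H-Q\|_\infty\le\rho$. By (5), Hoeffding's inequality and Poisson tail bounds,
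$$\mathsf P_Q(\mathcal E^c\mid H)\le Ce^{-c(\ln n)^2}.\tag{9}$$
Given the data and $N$, let $Y$ have density $\gamma$ on $\mathcal E$, and put $Y=Z$ off $\mathcal E$. Let $j'$ be drawn with probabilities $\varphi_j(Y)$. By (4), (8) and (9), the indices can be coupled so that
$$\mathsf P_Q(j^*\ne j')\le2\eta .\tag{10}$$

Given $H$, the vectors $Z-h(Q)$ and $Y-Z$ are centered and uncorrelated. The covariance matrix of the first is $\mathsf E(W_1W_1^\top\mid H)$. By (5) and the bound on $v$,
$$\mathsf{Var}(Z\mid H)\le2I_d,\qquad \mathsf{Var}(Y-Z\mid H)\le8\eta I_d .\tag{11}$$

**Step 6: Calibration.** Let the data have law $F\in\mathcal P$, and condition on a value of $H$ with $F\in\mathcal P_H$. For $j<k$, the function $\varphi_j$ vanishes outside $\mathcal D$. Lemma 2(b) and (7) give
$$\mathsf E(\pi_j\mid H)=\frac1k+O(a^d\varepsilon^{1+\eta})+O(\varepsilon^2)=\frac1k+o(\varepsilon),\qquad \mathsf E(\pi_j^2\mid H)\le n^{O(1)} .$$
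By (9) and the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is smaller than every power of $1/n$. Thus $\mathsf E(\pi_j^*\mid H)=1/k+o(\varepsilon)$. The same holds for $j=k$ by summation.

The excluded values of $H$ have probability at most $2\varepsilon^2$. Hence the total variation distance between the law of $T_n^*$ and $\chi_2^2$ is
$$\frac12\sum_{j=1}^k\Big|\mathsf E\pi_j^*-\frac1k\Big|=o(\varepsilon).\tag{12}$$

**Step 7: Power.** Put $c(k)=(1+\eta)^7/\sqrt{1-3\eta}$, and suppose that
$$\Delta_k(Q,\mathcal P)\ge c(k)\frac2\pi\frac a{\sqrt n}=\frac{(1+\eta)r}{\sqrt\nu}.$$
Work on the event $\|H-Q\|_\infty\le\rho$, and take $F\in\mathcal P_H$. Since $k>\pi^2$, we have $\|Q-F\|_\infty/k\le2\rho/k<(2/\pi)a/\sqrt n$. The maximum defining $\Delta_k(Q,F)$ is therefore attained by its first term, so
$$\sqrt\nu\,\Big|\int\psi(F)\,d(Q-F)\Big|\ge(1+\eta)r .$$

We now replace $\psi(F)$ by $\psi(H)$. A Taylor expansion and integration by parts give
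$$\int\{\psi(Q)-\psi(F)\}\,d(Q-F)=-\frac12\int(Q-F)^2\psi''(F)\,dF+O(\rho^2)=O(\rho^2).$$
Also $\int\{\psi(H)-\psi(Q)\}\,d(Q-F)=O(\|H-Q\|_\infty)$. Both bounds are uniform in $F$. By (4), and since $\sqrt\nu\rho^2\to0$,
$$\operatorname{dist}(h(Q),\mathcal M)\ge(1+\eta)r-O_{\mathsf P}(1).$$

By (11), $Y-h(Q)=O_{\mathsf P}(1)$. Since $r\to\infty$, we have $Y\notin\mathcal D$ with probability tending to one, and then $j'=k$. Together with (10), this gives, for large $n$,
$$\mathsf P_Q(T_n^*\ge2\ln k)\ge1-3/k .\tag{13}$$

**Step 8: Letting $k$ grow.** Choose strictly increasing integers $n_k$, $k\ge10$, such that for all $n\ge n_k$:

- the construction is well defined and $a_n\ge k$;
- the distance (12) is at most $\varepsilon_n$;
- the bounds (10), (11) and (13) hold.

By uniformity, the $n_k$ do not depend on $\mathcal P$. For $n_k\le n<n_{k+1}$, use the construction with $k_n=k$, and put $c_n=c(k)$. For $n<n_{10}$, put $k_n=c_n=1$ and let $T_n^*$ be an independent $\chi_2^2$ variable. ∎

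## S4 Proof of Theorem 2

From now on, $k=k_n$, so $k\le a=O(\sqrt{\ln n})$. The symbol $\widetilde O$ denotes an $O$-bound up to powers of $\ln n$. The bounds (5) and (6) remain valid with this $k$.

We first record some consequences of Definition 1. Integrating (C1) shows that every $g_\beta$ has mean zero. Since the scores are linearly independent, for small $\theta$,
$$c|\theta|\le\|F_\theta-F_0\|_\infty\le\|f_\theta-f_0\|_{L^1}\le C|\theta| .\tag{14}$$
Let $S=\int\psi(F_0)s^\top dF_0$, a $d\times p$ matrix. Under $F_0$, the variable $F_0(X)$ is uniform and determines $X$ almost surely. Parseval's identity gives
$$S^\top S\to I,\qquad S^\top\psi(F_0)\to s\ \text{ in }L^2(F_0).\tag{15}$$
Put $S^+=(S^\top S)^{-1}S^\top$, which has bounded norm.

Condition on a value of $H$ with $\|H-F_0\|_\infty\le\rho/2$. This event has probability tending to one, and the estimates below are uniform on it. Write $h_0=h(F_0)\in\mathcal M$.

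**Matrices with $BS=0$ are admissible.** By (C2) and (14), every member of $\mathcal P_H$ equals $F_{t/\sqrt\nu}$ with $|t|=\widetilde O(1)$. We have $\|\psi(H)-\psi(F_0)\|_\infty=\widetilde O(n^{-1/2})$. Hence (C1) shows that $h=h(F_{t/\sqrt\nu})$ satisfies
$$h=h_0+St+e(t)+\widetilde O(n^{-J/2}).\tag{16}$$
Here $e$ is a polynomial map of degree at most $J$, with no constant term and with coefficients $\widetilde O(n^{-1/2})$.

Define polynomial maps of $h$ by
$$t_1=S^+(h-h_0),\qquad t_{l+1}=t_1-S^+e(t_l).$$
By (16) and induction, $t-t_l=\widetilde O(n^{-l/2})$ for $l\le J$. The map $t_J$ has degree at most $J^{J-1}$ and coefficients $\widetilde O(1)$.

If $B$ has orthonormal rows and $BS=0$, take $q=Bh_0+Be(t_J)$. Its degree is at most $J^J$, and its nonconstant coefficients are $\widetilde O(n^{-1/2})$. On $\mathcal M$, we have $|Bh-q(h)|=\widetilde O(n^{-J/2})\le\varepsilon^2$. So $B$ is admissible for large $n$.

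**Admissible matrices satisfy $BS=o(1)$.** Let $t$ be a coordinate unit vector of $\mathbb R^p$. By (C3) and (14), $F_{t/\sqrt\nu}\in\mathcal P_H$ for large $n$. By admissibility and (6), $Bh$ varies by $o(1)$ over $\mathcal M$. Then (16) gives $BSt=o(1)$.

**Identification of the chosen matrix.** Put $R=(I_d-SS^+)E$. Since $E^\top S=\sqrt2\,G$, (15) gives
$$R^\top R\to2\Sigma,\qquad R^\top\psi(F_0)\to\sqrt2\,\tilde\tau\ \text{ in }L^2(F_0).$$
The matrix $B_0=(R^\top R)^{-1/2}R^\top$ is admissible, and $|B_0E|=|R|$. The chosen matrix $B$ satisfies $BE=BR+o(1)$ and $|BE|^2\ge|R|^2-1/n$. Therefore
$$|(I_d-B^\top B)R|^2=|R|^2-|BR|^2\to0 .$$
With $U=B_0B^\top$, it follows that
$$|B_0-UB|\to0,\qquad UU^\top\to I_2 .\tag{17}$$

**Conclusion.** By (11), $\mathsf E(|Y-h_0|^2\mid H)\le6k=o(r^2)$. Hence $Y\in\mathcal D$ with probability tending to one. By (10), $T_n^*$ and $|BY-q(0)|^2/v$ then lie in the same cell with probability tending to one.

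We have $v\to1$ and $Bh_0-q(0)\to0$. By (11) and (17),
$$|BY-q(0)|^2/v=|B_0(Z-h_0)|^2+o_{\mathsf P}(1).$$
The vector $B_0(Z-h_0)$ is the centered and normalized Poisson sum of the function $B_0\psi(H)$. This function converges in $L^2(F_0)$ to $g=\Sigma^{-1/2}\tilde\tau$. Since $\eta\to0$,
$$B_0(Z-h_0)=\frac1{\sqrt\nu}\sum_{l=1}^Ng(X_{2m+l})+o_{\mathsf P}(1)=\frac1{\sqrt n}\sum_{i=1}^ng(X_i)+o_{\mathsf P}(1).$$
This sequence is tight. The lengths of the cells that meet a given bounded interval tend to zero, so the theorem follows. ∎

## S5 Proof of Theorem 3

Put $u=I^{-1}e_1/\sqrt{[I^{-1}]_{11}}$, where $e_1$ is the first coordinate vector. Then $u^\top Iu=1$. The point $\theta_n'=\theta_n+d_nu$ has first coordinate zero.

**The distance and part (i).** For $|\theta|=\widetilde O(n^{-1/2})$, (C1) and (14) give
$$\int\psi(F_\theta)\,dF_{\theta_n}=\int\psi(F_\theta)\,d(F_{\theta_n}-F_\theta)=S(\theta_n-\theta)+\widetilde O(n^{-1}).\tag{18}$$
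Taking $\theta=\theta_n'$ and using (15) shows that $\Delta_k(F_{\theta_n},\mathcal P)\le d_n+o(a/\sqrt n)$.

For the reverse inequality, only members $F\in\mathcal P$ with $\|F-F_{\theta_n}\|_\infty\le kd_n$ matter. By (C2), (C3) and (14), such a member equals $F_\theta$ with $\theta_1\ge0$ and $|\theta|=\widetilde O(n^{-1/2})$. By (15), $|S(\theta_n-\theta)|\ge\{1-o(1)\}d_n$, and (18) gives the required bound.

Part (i) now follows from Theorem 1(ii), because $(2a/\pi)^2=(8/\pi^2)\ln(1/\varepsilon)$.

**Part (ii): A complex extension of the power function.** Put $x_n=\sqrt n\,d_n/a$. By assumption, there is $x_*<2/\pi$ such that $0<x_n\le x_*$ for large $n$.

With $J=\lceil10A\rceil$ and $\theta\in\mathbb C^p$, let
$$w_\theta=\sum_{1\le|\beta|\le J}\theta^\beta g_\beta,\qquad \tilde f_\theta=f_0(1+w_\theta).$$
Define the polynomial
$$\Gamma_n(z)=\int(\phi-\alpha)\,\tilde f_{\theta(z)}^{\otimes n},\qquad \theta(z)=\theta_n'-z\,\frac{au}{\sqrt n}.$$
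Note that $\theta(x_n)=\theta_n$, and that the first coordinate of $\theta(z)$ is nonnegative for real $z\le0$. The following estimates are uniform in $\phi$, in $\alpha$, and for $z$ in a fixed bounded set.

For real $z$, (C1) gives
$$\big|\Gamma_n(z)-(\mathsf E_{F_{\theta(z)}}\phi-\alpha)\big|\le\big(1+\|f_{\theta(z)}-\tilde f_{\theta(z)}\|_{L^1}\big)^n-1=\widetilde O(n^{(1-J)/2})\le\varepsilon .\tag{19}$$
Thus $|\Gamma_n(z)|\le2\varepsilon$ for real $z\le0$. In other words,
$$a^{-2}\ln|\Gamma_n(z)|\le-\tfrac12+o(1)\qquad(z\le0).\tag{20}$$

For complex $w$,
$$|1+w|=1+\operatorname{Re}w+\tfrac12(\operatorname{Im}w)^2+O\{\min(|w|^2,|w|^3)\}.$$
The $g_\beta$ are centered and square integrable. Dominated convergence therefore gives, as $\theta\to0$ in $\mathbb C^p$,
$$\|\tilde f_\theta\|_{L^1}=1+\tfrac12(\operatorname{Im}\theta)^\top I\,(\operatorname{Im}\theta)+o(|\theta|^2).$$
Since $|\Gamma_n(z)|\le\|\tilde f_{\theta(z)}\|_{L^1}^n$, we obtain
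$$a^{-2}\ln|\Gamma_n(z)|\le\tfrac12(\operatorname{Im}z)^2+o(1).\tag{21}$$

**Part (ii): Propagation across the boundary.** Choose a smooth even function $\vartheta$ with values in $[0,1]$ and compact support in $(-1,1)$, such that $(2/\pi)\int_0^1\vartheta>x_*$. For $\operatorname{Re}w>0$, define
$$\zeta(w)=\frac2\pi\int_0^1\frac{y^2\vartheta(y)}{y^2+w^2}\,dy=\frac1\pi\int_{-1}^1\frac{y\,\vartheta(y)}{y+iw}\,dy .$$
This is the Cauchy integral of a smooth compactly supported function. It is therefore holomorphic, bounded, and continuous up to the imaginary axis. It has three further properties:

- By the Plemelj formula, $\operatorname{Im}\zeta(it)=-t\vartheta(t)$ for real $t$.
- By the first integral, $\zeta(it)$ is real and negative when $|t|\ge1$.
- On $(0,\infty)$, $\zeta$ decreases from $(2/\pi)\int_0^1\vartheta$ to zero.

By the last property, $x_*=\zeta(w_*)$ and $x_n=\zeta(w_n)$ for some $w_n\ge w_*>0$.

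The logarithm of the modulus of a bounded holomorphic function on a half-plane is at most the Poisson integral of its boundary values [13, Chapter II]. Apply this to $\Gamma_n\circ\zeta$, using (21) for $|t|<1$ and (20) for $|t|\ge1$. Uniformly in $w>0$,
$$a^{-2}\ln|\Gamma_n(\zeta(w))|\le\frac1\pi\int_0^1\frac{wt^2\,dt}{w^2+t^2}-\frac1\pi\int_1^\infty\frac{w\,dt}{w^2+t^2}+o(1)=-\Omega(w)+o(1),$$
where
$$\Omega(w)=\frac1\pi\big\{\arctan w+w^2\arctan(1/w)-w\big\}.$$
We have $\Omega(0+)=0$ and
$$\Omega'(w)=\frac{2w}\pi\Big\{\arctan\frac1w-\frac w{1+w^2}\Big\}>0 .$$
Hence $\Omega(w_n)\ge\Omega(w_*)>0$, and $|\Gamma_n(x_n)|\le\varepsilon^{2\Omega(w_*)-o(1)}$. By (19), part (ii) holds with any positive $c<\min\{1,2\Omega(w_*)\}$. ∎

## S6 Proof of Proposition 1

By equivariance, we may take $\mu=0$ and $\sigma=1$ at the point considered.

**Condition (C1) at $\xi=0$.** Let $f_\theta^\circ$ denote the unnormalized expression in (1) or (2). Expanding the logarithm shows that $\ln\{f_\theta^\circ(x)/f_0^\circ(x)\}$ is holomorphic in $\theta$ and bounded by one on the complex ball $|\theta|\le c(1+|x|)^{-4}$.

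By Cauchy's estimates, the Taylor coefficients of order $j$ of $f_\theta^\circ/f_0^\circ$ are $O\{(1+|x|)^{4j}\}$. They therefore belong to $L^2(F_0)$. On $|x|\le|\theta|^{-1/8}$, the remainder after order $J$ is $O\{|\theta|^{J+1}(1+|x|)^{4J+4}\}$.

Each absolute moment of $f_\theta^\circ$ is bounded for sufficiently small real $\theta$. By Markov's inequality, the region $|x|>|\theta|^{-1/8}$ contributes less than any power of $|\theta|$, both for $f_\theta^\circ$ and for its Taylor polynomial. So $f_\theta^\circ$ has an expansion of the form required in (C1). Division by $\int f_\theta^\circ$ preserves this form.

For Student's family, the scores are $(x^4-2x^2-1)/4$, $x$ and $x^2-1$. For the Lomax family, they are $x^2/2-x$ and $x-1$. In each case they are linearly independent. Subtracting the scale score from the first score gives the polynomial in Table 1. It is a multiple of a Hermite or Laguerre polynomial, so it is orthogonal to the other scores. Its variance is $24/16=3/2$ for Student's family and $1$ for the Lomax family.

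**Condition (C1) at $\xi>0$.** Recenter the parameter at the point. On a complex neighborhood, $f_\theta(x)$ is holomorphic in $\theta$ and has an integrable envelope. Each ratio $\partial_\theta^\beta f_\theta/f_\theta$ grows at most like a power of $\ln(2+|x|)$. This gives the expansion. The score for $\xi$ is unbounded, whereas the other scores are bounded and linearly independent. Hence $I$ is nonsingular.

**Conditions (C2) and (C3).** Suppose that a sequence of members converges uniformly to a given member. Let $q_u$ denote the $u$-quantile. The ratio $(q_{0.9}-q_{0.5})/(q_{0.75}-q_{0.5})$ depends only on $\xi$ and tends to infinity with $\xi$. The shape parameters of the sequence are therefore bounded.

Different values of $\xi\ge0$ give different tail behavior, and hence different types. By the convergence of types theorem, the shape parameters converge to that of the limit. The location and scale parameters then converge too. This proves (C2).

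Finally, (C3) holds because the laws with $\xi<0$ have bounded support and so lie outside the family. ∎

## References

[1] D. W. K. Andrews. Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R, 2012.

[2] R. Beran. Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.*, 83:687–697, 1988.

[3] R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.*, 89:1012–1016, 1994.

[4] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. Ser. B*, 68:333–382, 2006.

[5] H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 25:573–578, 1954.

[6] A. Desgagné, C. Genest, and F. Ouimet. Asymptotics for non-degenerate multivariate $U$-statistics with estimated nuisance parameters under the null and local alternative hypotheses. *J. Multivariate Anal.*, 208:105398, 2025.

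[7] A. Desgagné and F. Ouimet. Omnibus goodness-of-fit tests for univariate continuous distributions based on trigonometric moments. arXiv:2507.18591, 2025.

[8] C. L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE*, 34:335–348, 1946.

[9] M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.*, 37:979–1012, 2009.

[10] K. O. Ekvall and M. Bottai. Confidence regions near singular information and boundary points with applications to mixed models. *Ann. Statist.*, 50:1806–1832, 2022.

[11] K. O. Ekvall, O. Hössjer, M. Bottai, and J. M. P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471, 2026.

[12] J. Fan, Y. Liao, and J. Yao. Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 83:1497–1541, 2015.

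[13] J. B. Garnett. *Bounded Analytic Functions*. Revised first edition, Springer, 2007.

[14] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Second edition, Springer, 1990.

[15] B. Langholz and R. A. Kronmal. Tests of distributional hypotheses with nuisance parameters using Fourier series methods. *J. Amer. Statist. Assoc.*, 86:1077–1084, 1991.

[16] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[17] Yu. V. Linnik. *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

[19] A. McCormack. On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259, 2025.

[20] J. Neyman. Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, pages 213–234. Wiley, 1959.

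[21] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Proceedings of the Conference on Learning Theory*, 2017.

[22] M. Shedden and K. O. Ekvall. Near-boundary asymptotics for profile score statistics. arXiv:2610.33912, 2026.

[23] G. J. van der Maas. A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.*, 25:121–124, 1954.

[24] L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *Proc. Natl. Acad. Sci. USA*, 117:16880–16890, 2020.

[25] R. A. Wijsman. Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.*, 29:1028–1045, 1958.

[26] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857–883, 2019.

[27] Z. Zhang, A. Ramdas, and R. Wang. On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.*, 52:2241–2267, 2024.
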